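# Randomised update dates and the limits of holdout-set model updating

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk scores that guide interventions lose accuracy as the underlying risk drifts, and can be re-released only a limited number of times. Haidar-Wehbe, Emerson, Aslett and Liley proved that periodic refitting on a holdout set is asymptotically as good as an oracle which obtains such data for free. We determine how far this can be improved with the same number of updates, for linear risk models under Lipschitz drift.

If the update dates are fixed in advance, no strategy lowers the oracle's worst-case cost. If the first date is drawn at random and each score is extrapolated from several small holdout sets, the worst-case cost falls to a fraction $3\Lambda$ of the oracle's. Here $\Lambda$ is the top eigenvalue of an explicit operator, and $0.415<3\Lambda<0.419$. We prove that no smaller fraction holds for all models, even if dates are chosen adaptively with exact knowledge of the past. No model allows a fraction below $1/4$, and one-parameter models attain $1/4$.

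## 1 Introduction

A risk score estimates the probability $f_t(x)$ that a patient with covariates $x$ suffers an adverse event under standard care at time $t$. Once clinicians act on the score, their patients' outcomes no longer follow $f_t$, so refitting on those outcomes is biased (Liley et al., 2021). A holdout set of patients who receive no score removes this bias.

Haidar-Wehbe et al. (2022), referred to below as HEAL, analyse the cost of this remedy. Their Theorem 3 considers a small fixed interval between updates. It shows that the ratio of the holdout strategy's cost to an oracle's cost tends to one as the population grows. This is the basis of their conclusion that holdout updating is asymptotically optimal.

The oracle, however, releases the current risk on a known calendar, and almost all of its cost comes from the score going stale. We ask for the least worst-case cost among all strategies with the same number of updates. The answers, as fractions of the oracle's worst-case cost, are as follows.

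| Update dates | Risk model | Optimal fraction |
|---|---|---|
| Fixed in advance | Any | $1$ |
| Unrestricted | Least favourable | $3\Lambda\approx0.42$ |
| Unrestricted | Table with many categories | between $0.406$ and $0.419$ |
| Unrestricted | One parameter | $1/4$ |

Section 2 sets out the problem. Section 3 states the results and examines their robustness. All proofs are in the Supplement.

### 1.1 Motivating example

HEAL consider refitting the ASPRE score for pre-eclampsia every five years. Take this period as the unit of time, and suppose that the risk rises at unit speed. A score that is exact on release has average squared error $\int_0^1t^2dt=1/3$. A score aimed at the middle of the period has error $1/12$. If the trend reverses on the release date, however, that score has error $13/12$.

With a fixed calendar, a reversal can fall on any release date, so extrapolation cannot be relied on. With a randomly shifted calendar, reversals must be frequent in order to spoil many releases. A risk that reverses frequently does not move far. The constant $\Lambda$ measures the worst compromise between these two effects.

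### 1.2 Review of related work

The ethics of holdout sets are discussed by Chislett et al. (2024). To our knowledge, the ratio of one in HEAL is the best previous guarantee for holdout updating with a given number of releases.

Dasari (2026) compares retraining schedules empirically, and Shah and Burghardt (2026) extrapolate fitted parameters along a damped trend. Usami (2026) gives order-optimal bounds for trackers that reset to the current observation. Regret with few switches is studied by Chen et al. (2020) and Mhaisen and Iosifidis (2026). For Brownian motion, Åström and Bernhardsson (2002) quantify the gain from event-triggered sampling. These results concern other losses or drift models and do not give the constants above.

The closest mathematical antecedent is Grenander (1957). He showed that minimax prediction of a linear functional of a stationary process of given variance is an eigenvalue problem, with a moving average as least favourable process. Lemma 3 adapts his argument to a prediction that must stay fixed over an interval. Choosing a random time to defeat a worst-case sequence is an idea from selective prediction (Drucker, 2013; Qiao and Valiant, 2019). The randomly shifted grid in Theorem 4 is the device used by Kalai and Vempala (2005).

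Our contribution is to show that a stationary game of Grenander's type gives the exact value of the updating problem. In that problem the drift is deterministic, its speed limit is a hard constraint, and the update dates may be adaptive.

## 2 Problem description

### 2.1 General setup

Covariates have a known distribution $\mu$, and $\|\cdot\|$ denotes the norm of $L^2(\mu)$. A *model* is a space $\mathcal V$ of bounded functions, of finite dimension $d\ge1$, on which $\|\cdot\|$ is a norm. The initial risk $f_0$ is known. When a score $\rho$ is used, the probability of an event is $g_t(x,\rho)$.

**Assumption 1 (Drift).** For $s,t\in[0,T]$ we have $f_t-f_0\in\mathcal V$ and $\sup_x|f_t(x)-f_s(x)|\le\alpha_1|t-s|$.

**Assumption 2 (Costs).** For constants $k_1,k_2>0$,
$$\mathbb E_\mu\{f_t(X)-g_t(X,f_t)\}=k_1,\qquad \mathbb E_\mu\{g_t(X,\rho)-g_t(X,f_t)\}=k_2\|\rho-f_t\|^2 .$$

**Assumption 3 (Population).** Independent patients arrive as a Poisson process of rate $N$.

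**Assumption 4 (Room to drift).** For some $r>0$, the function $f_0$ takes values in $[k_1+2r,\,1-k_2-2r]$.

The first three specialise HEAL's assumptions to a linear model with constant $\mu$. The fourth is used only to construct hard instances. An *instance* is a pair $(f,g)$ satisfying these assumptions. As in HEAL, the drift does not depend on the strategy's actions.

A *strategy* chooses a score $\rho_t$, which is a right-continuous step function of $t$. It also chooses an indicator $H_t$ of whether arriving patients are held out. Both may depend on a private random seed and on all data so far, including outcomes of scored patients. The expected excess number of adverse events is
$$C=N\,\mathbb E\int_0^T\big\{k_1H_t+k_2(1-H_t)\|\rho_t-f_t\|^2\big\}\,dt .$$
In every instance, the expected number of changes of score must be at most $K$. We write $\delta=T/K$. A strategy has a *fixed calendar* if it can change the score only at $K$ deterministic dates.

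### 2.2 The benchmark

The *oracle* holds out nobody and uses $\rho_t=f_{\delta\lfloor t/\delta\rfloor}$. This is the large-sample limit of HEAL's oracle. Let
$$\alpha=\max\{\|v\|:v\in\mathcal V,\ \sup_x|v(x)|\le\alpha_1\}.$$
An oracle score of age $t$ has error at most $\alpha t$, so the oracle's cost $C_{(o)}$ is at most
$$C^\circ=\tfrac13k_2\alpha^2\delta^2NT .$$
For small $\delta$, equality holds when the drift moves along a maximising $v$ and reverses at each update. We study
$$R(\mathcal V)=\inf_{\text{strategies}}\ \sup_{\text{instances}}\ C/C^\circ .$$

Limits are taken as $K\to\infty$ and $N/K^5\to\infty$, with everything else fixed. The proofs also cover HEAL's order of limits, in which $N\to\infty$ first. The lower bounds are uniform in $N$.

## 3 Optimal cost for a given number of updates

We first identify the sense in which the oracle, and hence HEAL's strategy, cannot be improved.

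**Theorem 1.** *In every model, every strategy with a fixed calendar has worst-case cost at least $(1-o(1))C^\circ$.*

To go further, define two operators on $L^2(0,\infty)$:
$$(\mathsf Aa)(x)=\frac16\int_0^\infty(1-|x-y|)_+^3\,a(y)\,dy,\qquad(\mathsf Ba)(x)=\int_0^\infty(1-x-y)_+\,a(y)\,dy .$$
Put
$$\Lambda=\|\mathsf A+\mathsf B^2\|.$$
Lemma 1 shows that $\Lambda$ is an eigenvalue and that $0.1385<\Lambda<0.1394$.

A *filter* $c$ consists of lags $u_1,\dots,u_m\ge0$ and real weights $c_1,\dots,c_m$ with sum one. It defines the following strategy, in which $n=\sqrt{N/K}$.

**Algorithm 1 (Shifted calendar).**

1. Draw $U$ uniformly from $(0,1)$ and set $s_i=\delta(U+i)$ for $0\le i<K$. Use $f_0$ until $s_0$.
2. For each $i,j$, hold out the patients who arrive in the window of length $n/N$ ending at $s_i-\delta u_j$. Fit a score $\hat f_{ij}$ to them by (3) below.
3. At time $s_i$, release $\sum_jc_j\hat f_{ij}$, clipped to $[0,1]$.

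The updates are equally spaced and exactly $K$ in number. The fraction of patients held out tends to zero, and no knowledge of $\alpha_1$, $k_1$ or $k_2$ is needed.

**Theorem 2.** *For every $\epsilon>0$ there is a filter such that, in every model, Algorithm 1 has worst-case cost at most $(3\Lambda+\epsilon+o(1))C^\circ$. Moreover, in every fixed instance with non-constant drift,*
$$\limsup\, C/C_{(o)}\le3\Lambda+\epsilon .$$

Most of the gain is available from two holdout sets per update. With fits at lags $0$ and $h$, release
$$\hat f_{\rm new}+\frac{\hat f_{\rm new}-\hat f_{\rm old}}{4h}.\tag{1}$$
This continues the current trend for a quarter of a period. Its asymptotic worst-case ratio is at most $9/16+3h/2$ (Supplement S3).

Algorithm 1 is linear, and its dates ignore the data. Our main lower bound shows that neither restriction loses anything in general. In the *spherical model*, $X$ is uniform on the unit sphere of $\mathbb R^d$ and $\mathcal V$ consists of the linear functions. In the *table model*, $X$ is uniform on $d$ categories and $\mathcal V$ consists of all functions.

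**Theorem 3.** *For every $\epsilon>0$ and all sufficiently large $d$,*
$$\liminf R(\mathcal V)\ge\begin{cases}3\Lambda-\epsilon&\text{in the spherical model,}\\[2pt] \frac3{16}\left(3-6e^{-2}-e^{-4}\right)-\epsilon&\text{in the table model.}\end{cases}$$
*Both bounds hold even if the strategy is told $(f_u)_{u\le t}$ at each time $t$.*

The second constant is $0.4068\ldots$. In low dimension, adaptive dates do help.

**Theorem 4.** *Every model has $\liminf R(\mathcal V)\ge1/4$. If $d=1$, then $R(\mathcal V)\to1/4$.*

**Corollary 1.** *Taking extremes over all models,*
$$\sup_{\mathcal V}\,\limsup R(\mathcal V)=3\Lambda,\qquad\inf_{\mathcal V}\,\liminf R(\mathcal V)=\tfrac14 .$$

Thus the oracle can always be beaten by a factor of about $2.4$. No larger factor holds for all models, and no model allows a factor above $4$.

### 3.1 Robustness

The upper bound does not need a linear model or a constant covariate distribution. Under HEAL's Assumptions A2–A7, Algorithm 1 with their fitted scores costs at most $(\Lambda+\epsilon+o(1))k_2\alpha_1^2\delta^2NT$ (Supplement S3).

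A regulator might also accept *dated* scores. In this case each release is a function of both covariates and calendar time, fixed at the moment of release. This gains little, and the constant has a closed form. Let $j_*=1.866\ldots$ be the first positive zero of the Bessel function $\mathrm J_{-1/3}$.

**Theorem 5.** *For dated scores, Theorem 2 and the spherical case of Theorem 3 hold with $3\Lambda$ replaced by $4/(3j_*^2)\approx0.383$.*

## 4 Concluding remarks

Holdout sets can supply the direction of drift as well as the current risk, at negligible cost. Against worst-case drift, that extra information is worthless on a fixed calendar. After one random shift of the calendar it removes about 58% of the cost, which is all that can be guaranteed across models.

The results are asymptotic, and we make no numerical claim for ASPRE itself. They rely on the drift being unaffected by releases, since a drift that responds to them could time its reversals accordingly. For large tables we have located the optimal fraction only within $[0.406,0.419]$. Its exact value remains open.

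# Supplementary materials

## S1 General notation

We rescale by setting
$$y_t=\frac{f_{\delta t}-f_0}{\alpha\delta},\qquad p_t=\frac{\rho_{\delta t}-f_0}{\alpha\delta},\qquad 0\le t\le K .$$
Assumption 1 says that the velocity of $y$ lies in $\mathcal D=\{v\in\mathcal V:\sup|v|\le\alpha_1/\alpha\}$. This set lies in the unit ball and contains a unit vector $v^\star$. With $\kappa=k_1/(k_2\alpha^2\delta^2)\to\infty$,
$$\frac C{C^\circ}=\frac3K\,\mathbb E\int_0^K\big\{\kappa H_{\delta t}+(1-H_{\delta t})\|p_t-y_t\|^2\big\}\,dt .$$

For $a\in L^2(0,\infty)$, let $F(z)=\int_0^za$ for $z\ge0$ and $F(z)=0$ for $z<0$. Define
$$J_a(L)=\int_0^L(L-z)F(z)^2\,dz+\int_0^\infty\min_{b\in\mathbb R}\int_0^L\{F(z+t)-b\}^2\,dt\,dz .$$

This is the cost of holding a score for time $L$ when the velocity is a moving average. Indeed, let $W$ have orthogonal increments with $\mathbb E(dW)^2=dt$, and put
$$v_t=\int_{-\infty}^ta(t-u)\,dW_u,\qquad Z_t=\int_0^tv_u\,du .$$
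For $t\ge0$ we have $Z_{s+t}=Z_s+P_{s,t}+I_{s,t}$, where
$$P_{s,t}=\int_{-\infty}^s\{F(s+t-u)-F(s-u)\}\,dW_u,\qquad I_{s,t}=\int_s^{s+t}F(s+t-u)\,dW_u .$$
Let $\bar P$ be the average of $P_{s,t}$ over $t\in[0,L]$. The isometry for these integrals gives
$$J_a(L)=\mathbb E\int_0^L\big\{I_{s,t}^2+(P_{s,t}-\bar P)^2\big\}\,dt<\infty .\tag{2}$$

## S2 The constant $\Lambda$

**Lemma 1.** *With $\mathsf Q=\mathsf A+\mathsf B^2$, we have $J_a(1)=\langle a,\mathsf Qa\rangle$. Hence $\Lambda$ is the supremum of $J_a(1)$ over unit vectors $a\ge0$. It is an eigenvalue of $\mathsf Q$, and $0.1385<\Lambda<0.1394$.*

*Proof.* Let $U$ be uniform on $(0,1)$. The first term of $J_a(1)$ equals $\int_{-1}^0\mathbb E F(z+U)^2dz$. For $z<0$ we have $\mathbb EF(z+U)=(\mathsf Ba)(-z)$. Therefore
$$J_a(1)=\int_{\mathbb R}\operatorname{var}F(z+U)\,dz+\|\mathsf Ba\|^2 .$$
The integral equals $\langle a,\mathsf Aa\rangle$, because
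$$\int_{\mathbb R}\operatorname{cov}(1_{z+U>x},1_{z+U>y})\,dz=\tfrac16(1-|x-y|)_+^3 .$$
So $\mathsf Q$ is positive semidefinite. Its kernel is nonnegative, so replacing $a$ by $|a|$ does not decrease $J_a(1)$.

Now take $a(x)=(1-x)_+$ and write $w=1-x$. On $[0,1]$, integration gives
$$\mathsf Ba=\frac{w^2}2-\frac{w^3}6,\qquad \mathsf Qa=\frac{1+5w+30w^2-20w^3-w^5}{120}.$$
For $x>1$ we have $\mathsf Ba=0$ and $\mathsf Qa=(2-x)_+^5/120$. Hence
$$\frac{\|\mathsf Ba\|^2}{\|a\|^2}=\frac{11}{140},\qquad q_1:=\frac{\langle a,\mathsf Qa\rangle}{\|a\|^2}=\frac{29}{210},\qquad q_2:=\frac{\|\mathsf Qa\|^2}{\|a\|^2}=\frac{127291}{6652800}.$$
Since $\mathsf Q^2\le\Lambda\mathsf Q$, we get $\Lambda\ge q_2/q_1>0.1385$.

For the upper bound we use Temple's (1928) argument. The convolution kernel of $\mathsf A$ has integral $1/12$, so $\|\mathsf A\|\le1/12$. The trace of $\mathsf B^2$ is $1/12$, so its second eigenvalue is at most $1/12-11/140=1/210$. The quadratic form of $\mathsf Q$ is therefore at most $37/420$ on the unit sphere of a subspace of codimension one.

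By the min–max principle, $\Lambda$ is an eigenvalue and is the only point of the spectrum above $37/420$. Thus $(\mathsf Q-\Lambda)(\mathsf Q-37/420)\ge0$. Evaluating at $a$ and using $q_1-37/420=1/20$ gives
$$\Lambda\le q_1+20(q_2-q_1^2)<0.1394 .\qquad\square$$

The next lemma is the reason that unevenly spaced updates do not help.

**Lemma 2.** *If $a\ge0$, there are $\beta,\gamma\ge0$ with $\beta-\gamma=J_a(1)$ and $J_a(L)\ge\beta L-\gamma$ for all $L\ge0$.*

*Proof.* Let $\bar F(b,l)$ be the mean of $F$ on $[b-l,b]$ if $b\ge l$, and zero otherwise. The derivative in $L$ of $\min_b\int_0^L\{F(z+t)-b\}^2dt$ is $\{F(z+L)-\bar F(z+L,L)\}^2$. By Tonelli's theorem,
$$J_a(L)=\int_0^L\int_0^\infty\{F(b)-\bar F(b,l)\}^2\,db\,dl .$$
Since $F$ is nonnegative and nondecreasing, $\bar F(b,l)$ is at most $F(b)$ and is nonincreasing in $l$. The inner integral is therefore nondecreasing in $l$, so $J_a$ is convex and nondecreasing. Take a supporting line at $L=1$. Its intercept is nonpositive because $J_a(0)=0$. $\square$

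## S3 Proof of Theorem 2

For a filter $c$, define
$$G_c(\omega)=\frac1{\omega^2}\int_0^1\Big|e^{i\omega t}-\sum_jc_je^{-i\omega u_j}\Big|^2dt,\qquad\Gamma_c=\sup_\omega G_c(\omega).$$
Because the weights sum to one, $G_c$ extends continuously to $\omega=0$. It is even and vanishes at infinity.

**Lemma 3.** $\inf_c\Gamma_c\le\Lambda$.

*Proof.* Regard filters as finitely supported signed measures of mass one, which form a convex set. The sub-probability measures $\sigma$ on $\mathbb R$ form a weak\* compact convex set. The quantity $\int G_c\,d\sigma$ is convex in $c$, and is continuous and affine in $\sigma$. Under these conditions the minimax theorem of Fan (1953) gives
$$\inf_c\Gamma_c=\sup_\sigma\inf_c\int G_c\,d\sigma .$$

It suffices to consider symmetric probability measures $\sigma$. Let $v$ be a centred stationary Gaussian process with spectral measure $\sigma$, and put $Z_t=\int_0^tv$. Then
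$$\int G_c\,d\sigma=\mathbb E\int_0^1\Big(Z_t-\sum_jc_jZ_{-u_j}\Big)^2dt .$$
Since $Z_0=0$, the constraint on the sum of the weights can be met with a weight at lag zero. These predictors are therefore dense in the closed span $\mathcal P$ of $\{v_t:t\le0\}$.

We use the continuous-time Wold decomposition (Doob, 1953, Chapter XII). It writes a centred, mean-square continuous stationary process as an orthogonal sum $v'+v''$ of stationary processes. Here $v'$ is a moving average as in S1, possibly zero, whose driving increments before time $0$ lie in $\mathcal P$. Also $v''_t\in\mathcal P$ for every real $t$.

Put $Z''_t=\int_0^tv''$, and use the predictor $\int_0^1(P_{0,t}+Z''_t)\,dt\in\mathcal P$. By (2), its error is
$$J_a(1)+\frac12\int_0^1\!\!\int_0^1\mathbb E(Z''_t-Z''_s)^2\,ds\,dt\le\Lambda\|a\|^2+\frac{1-\|a\|^2}{12}\le\Lambda .\qquad\square$$

*Proof of Theorem 2.* Choose a filter with $\Gamma_c\le\Lambda+\epsilon/3$.

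**Error from drift.** Extend $f$, and hence $y$, by constants outside its time interval. Put
$$e_t(s)=y_{s+t}-\sum_jc_jy_{s-u_j}=\sum_jc_j\int_{-u_j}^t\dot y_{s+u}\,du .$$
Plancherel's theorem in $s$ gives
$$\mathbb E_U\sum_{i=-1}^{K-1}\int_0^1\|e_t(U+i)\|^2dt\le\int_{\mathbb R}\int_0^1\|e_t(s)\|^2\,dt\,ds\le\Gamma_c\int_0^K\|\dot y_t\|^2dt .$$
The term $i=-1$ covers the initial use of $f_0$. Write $\mathcal E=\int_0^T\|\dot f_t\|^2dt\le\alpha^2T$. With exact fits, the expected integrated squared error in original units is thus at most $\Gamma_c\delta^2\mathcal E$.

**Error from fitting.** Let $\phi_1,\dots,\phi_d$ be an orthonormal basis of $\mathcal V$. For a window of length $n/N$ ending at time $s$, with covariates $X$ and outcomes $Y$, put
$$\hat f=f_0+\frac1n\sum_{(X,Y)\text{ in window}}\{Y-f_0(X)\}\sum_{k=1}^d\phi_k(X)\phi_k .\tag{3}$$
If the window starts before time $0$, put $\hat f=f_0$ instead.

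By the mean and variance formulae for Poisson sums, (3) has mean equal to the average of $f_t$ over the window, and total variance at most $d/n$. In either case,
$$\mathbb E\|\hat f-f_s\|^2\le\tau^2:=d/n+(\alpha n/N)^2=o(\delta^2).\tag{4}$$

**Total cost.** Clipping does not increase error. The expected number held out is at most $Kmn=o(N\delta^2)$. Minkowski's inequality, which does not require the windows to be disjoint, gives
$$C\le k_1Kmn+k_2N\Big(\delta\sqrt{\Gamma_c\mathcal E}+\tau\sqrt T\sum_j|c_j|\Big)^2=k_2N\delta^2\{\Gamma_c\mathcal E+o(1)\},$$
uniformly over instances. This proves the first claim.

For a fixed drift, replacing $\dot f$ by its average on each oracle period changes it by $o(1)$ in $L^2$. This changes the oracle's root integrated squared error by $o(\delta)$. Hence $C_{(o)}=k_2N\delta^2\{\mathcal E/3+o(1)\}$. Since $\mathcal E>0$, the second claim follows. $\square$

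**The rule (1).** Put $D=h^{-1}\int_0^he^{-i\omega u}du$ and $b=\int_0^1(1-u)e^{i\omega u}du$. For this filter,
$$G_c(\omega)=\int_0^1(1-u)^2\cos(\omega u)\,du-\tfrac12\operatorname{Re}(b\bar D)+\tfrac1{16}|D|^2 .$$
We have $|D|\le1$, $|D-1|\le h|\omega|/2$ and $|b|\le2/|\omega|$. Therefore
$$\Gamma_c\le\int_0^1|w^2-w/2|\,dw+\frac h2+\frac1{16}=\frac3{16}+\frac h2 .$$

**The extension in Section 3.1.** HEAL's A2 says that $\mu_t$ is Lipschitz in total variation. Their A4 says that a fit to $n$ samples estimates the window average of $f_t$ with mean squared error $O(1/n)$, under every $\mu_u$. This again gives a fitting error of $o(\delta^2)$.

With exact fits, the pointwise error is $O(\delta)$. Cut $[0,T]$ into intervals of length $\sqrt\delta$. On each interval, replace $\mu_t$ by its value at the left end and hold the drift constant outside the interval. These changes alter the total integrated squared error by $O(\delta^{5/2})$. Applying the Plancherel bound on each interval, separately for each $x$, gives $\Gamma_c\alpha_1^2\delta^2T+O(\delta^{5/2})$.

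## S4 Proofs of Theorems 1, 3, 4 and 5

### S4.1 Reduction to one block

Fix an integer $M$. A *block path* is a random path $S:[0,M]\to\mathcal V$ with $S_0=0$, velocity in $\mathcal D$ and $\mathbb ES_M=0$.

A *tracker* is a right-continuous step function $q$ with values in the ball of radius $M$ in $\mathcal V$. Its value $q_t$ may depend only on $(S_u)_{u\le t}$ and on randomness independent of $S$. Let $\nu$ be its number of pieces.

**Lemma 4.** *Let $\beta,\gamma\ge0$. Suppose there is a block path for which every tracker satisfies*
$$\mathbb E\Big\{\int_0^M\|S_t-q_t\|^2dt+\gamma\nu\Big\}\ge\beta M-1 .\tag{5}$$
*Then every strategy, even one told the past of $f$, has worst-case ratio*
$$C/C^\circ\ge3(\beta-\gamma)-3(1+\gamma)/M-o(1).$$
*For a fixed calendar, the block path may depend on the dates in the block, and (5) is needed only for trackers whose pieces are given by those dates.*

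*Proof.* Divide $[0,K]$ into $\lfloor K/M\rfloor$ blocks and a remainder. Build $y$ by concatenating independent block paths, and keep it constant on the remainder. If $\sup|f-f_0|>r$ at the start of a block, freeze the drift from then on.

For large $K$ this keeps $\sup|f_t-f_0|\le2r$. By Assumption 4,
$$g_t(x,\rho)=f_t(x)-k_1+k_2\|\rho-f_t\|^2$$
then takes values in $[0,1]$. Every realisation is therefore an instance.

Without freezing, the values of $y$ at block ends form a martingale with second moment at most $KM$. Norms on $\mathcal V$ are equivalent, so freezing requires $\|y\|$ to reach order $K$. By Doob's inequality this has probability $O(1/K)$.

Consider an unfrozen block starting at $b$. Let $q_t$ be the projection of $p_{b+t}-y_b$ onto the ball of radius $M$ in $\mathcal V$. The data can be generated from the past of $f$ together with arrival times, covariates and uniform variables that are independent of $f$. So, given the earlier blocks, $q$ is a tracker.

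The ball is convex and contains $S_t$. Once $\kappa\ge4M^2$, it follows that
$$\|S_t-q_t\|^2\le\min\{\|p_{b+t}-y_{b+t}\|^2,\ \kappa\}.$$
The expected total number of pieces is at most $K+K/M$. Summing (5) over unfrozen blocks and averaging over the random instance gives
$$\tfrac K3\,\mathbb E(C/C^\circ)+\gamma(K+K/M)\ge\tfrac KM(\beta M-1)-o(K).$$
The worst case is at least this average. $\square$

### S4.2 Theorem 1

On each piece of the calendar, let $S$ move with velocity $\pm v^\star$, using a fresh fair sign. The value of the tracker on that piece is independent of the sign. A piece of length $L$ therefore has expected error at least $L^3/3\ge L-2/3$. Apply Lemma 4 with $\beta=1$ and $\gamma=2/3$, and let $M\to\infty$. $\square$

### S4.3 Theorem 3

In both models we identify $\mathcal V$ with $\mathbb R^d$, with $\|z\|^2=d^{-1}\sum_iz_i^2$. The set $\mathcal D$ is the unit ball of this norm in the spherical model, and $[-1,1]^d$ in the table model.

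**The drift.** We use a moving average $v$ as in S1, with $a\ge0$ and $\|a\|=1$.

- In the spherical model, let $W$ be Brownian motion. By Lemma 1, choose $a$ with $J_a(1)$ arbitrarily close to $\Lambda$.
- In the table model, let $v$ be the stationary process on $\{-1,1\}$ that changes sign at rate one. Then $dW=\frac12dv+v\,dt$ defines a martingale with unit jumps at rate one, and $a(z)=2e^{-2z}$. Substituting $F(z)=1-e^{-2z}$ gives $J_a(1)=(3-6e^{-2}-e^{-4})/16$.

In both cases, $W_t-W_s$ has conditional mean zero and conditional variance $t-s$ given the past at time $s$. Take $\beta,\gamma$ from Lemma 2. From now on, $Z$, $P$ and $I$ denote vectors of $d$ independent copies.

Fix $M$, and fix $\eta>0$ with $1/\eta$ an integer. Let $\tilde Z$ interpolate $Z$ linearly on the grid $\eta\mathbb Z$. Define $S$ to be $(1-\eta)\tilde Z$, stopped at the start of the first cell in which its velocity would leave $\mathcal D$. Its law is symmetric, so it is a block path. Up to any grid time $s$, it is determined by $Z$ up to $s$.

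In the table model, stopping never occurs. In the spherical model, the squared speed in a cell is an average of $d$ independent copies of a variable with mean at most $(1-\eta)^2$. The probability of stopping therefore tends to zero as $d\to\infty$.

We have $\mathbb E\|Z_t-\tilde Z_t\|^2\le\eta^2$, $\mathbb E\|\tilde Z_t\|^2\le M^2$ and $\|S_t\|\le M$. The variables $\int_0^M\|Z_t\|^2dt$ are uniformly integrable in $d$, so the stopping event contributes nothing in the limit. Hence
$$\limsup_{d\to\infty}\ \mathbb E\int_0^M\|Z_t-S_t\|^2dt\le M(1+M)^2\eta^2 .\tag{6}$$

**The cost of one interval.** Fix a tracker $q$ and grid points $s<s+L$ in $[0,M]$. Put $b_t=Z_s+P_{s,t}-q_s$. Expanding $\|b_t+I_{s,t}\|^2$ gives
$$\int_0^L\|Z_{s+t}-q_s\|^2dt\ge\int_0^L\big\{\|P_{s,t}-\bar P\|^2+\|I_{s,t}\|^2\big\}dt+2\int_0^L\langle b_t,I_{s,t}\rangle\,dt .$$
The first integral on the right does not involve $q$. By (2) and the law of large numbers, it converges in $L^1$ to $J_a(L)$ as $d\to\infty$.

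Condition on the past at time $s$ and on the tracker's randomness. Then $b_t$ is known, while $I_{s,t}$ has independent centred coordinates of variance $\int_0^tF^2\le M^2$. Therefore
$$\mathbb E\langle b_t,I_{s,t}\rangle^2\le M^2\,\mathbb E\|b_t\|^2/d\le9M^4/d .$$

There are finitely many grid pairs $(s,L)$. It follows that the sum of shortfalls
$$\Delta=\sum_{s,L}\Big(J_a(L)-\int_0^L\|Z_{s+t}-q_s\|^2dt\Big)_+$$
satisfies $\mathbb E\Delta\to0$, uniformly over trackers. Because $\Delta$ includes every grid interval, it also controls intervals selected after seeing the path.

**Summing over pieces.** Shrink each piece of $q$ to the largest half-open grid interval that it contains. Each change of value removes at most one cell, so the total remaining length is at least $M-\eta\nu$. By Lemma 2, on every sample path,
$$\int_0^M\|Z_t-q_t\|^2dt\ge\beta M-(\gamma+\beta\eta)\nu-\Delta .$$
Since $\|S_t-q_t\|\le2M$, we also have
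$$\|Z_t-q_t\|^2\le\|S_t-q_t\|^2+4M\|Z_t-S_t\|+\|Z_t-S_t\|^2 .$$

By (6), inequality (5) therefore holds with $\gamma+\beta\eta$ in place of $\gamma$, once $\eta$ is small and then $d$ is large. Lemma 4 gives
$$\liminf R(\mathcal V)\ge3J_a(1)-3\beta\eta-3(1+\gamma+\beta\eta)/M .$$
Choosing first $a$, then $M$, then $\eta$, and finally $d$ proves both claims. $\square$

### S4.4 Theorem 4

For the lower bound, let $S_t=\pm tv^\star$ with a single fair sign. Any constant has integrated squared error at least $L^3/12\ge L/4-1/6$ on a piece of length $L$. Apply Lemma 4 with $\beta=1/4$ and $\gamma=1/6$, and let $M\to\infty$.

For the upper bound, identify $\mathcal V$ with $\mathbb R$. Fix $\eta>0$ and put $w=1+\eta$. At each rescaled time $k\eta$, obtain an estimate $\hat y_k$ from (3). By (4) its root mean squared error is $o(1)$, and the holdout sets cost $o(C^\circ)$ in total.

Draw $U$ uniformly from $(0,1)$. On $[k\eta,(k+1)\eta)$, use the point of the grid $w(\mathbb Z+U)$ nearest to $\hat y_k$, and clip the resulting score to $[0,1]$.

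The held-out data are independent of $U$. Given those data, the score changes at step $k$ with probability at most $|\hat y_k-\hat y_{k-1}|/w$. The expected number of updates is thus at most $(K+o(K))/w$, which is eventually below $K$ in all instances.

The rounding error is conditionally uniform on $[-w/2,w/2]$, so
$$\mathbb E\|p_t-y_t\|^2\le w^2/12+(\eta+o(1))^2 .$$
Letting $\eta\to0$ gives $\limsup R(\mathcal V)\le1/4$. $\square$

### S4.5 Theorem 5

Replace $J_a$ by its first term, $J_a^*(L)=\int_0^L(L-z)F(z)^2dz$, which is convex in $L$. Let $\Lambda^*$ be the supremum of $J^*_a(1)$ over unit vectors $a$, which may again be taken nonnegative.

By the Rayleigh principle, $\Lambda^*$ is the largest eigenvalue of
$$-\Lambda^*F''=(1-z)F,\qquad F(0)=F'(1)=0 .$$
This is Greenhill's (1881) problem for a column buckling under its own weight. With $w=1-z$, the solutions satisfying $F'(1)=0$ are multiples of $w^{1/2}\mathrm J_{-1/3}\big(2w^{3/2}/(3\sqrt{\Lambda^*})\big)$. The condition $F(0)=0$ gives $\Lambda^*=4/(9j_*^2)$.

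For the upper bound, allow each weight $c_j$ to be a step function of the age $t\in[0,1]$ of the release. Such filters still form a convex set, and their predictors are dense in $L^2([0,1];\mathcal P)$. In Lemma 3, use the predictor $P_{0,t}+Z_t''$, whose error is $J^*_a(1)\le\Lambda^*$. The proof of Theorem 2 then applies with $\sup_t\sum_j|c_j(t)|$ in place of $\sum_j|c_j|$.

For the lower bound, let $\nu$ count releases. In S4.3, replace $q_s$ by the projected value that the release in force at time $s$ prescribes for time $s+t$. This value is known at time $s$, so the bound on the cross term is unchanged. Discarding $\|b_t\|^2$ leaves $\int_0^L\|I_{s,t}\|^2dt$, which converges in $L^1$ to $J_a^*(L)$. The rest of the proof applies with a supporting line of $J^*_a$ at $L=1$. $\square$
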